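# Nash Equilibria without Uniqueness: Ratio Bounds on Planes Suffice, Ratio Bounds in Dimension Three Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratio-bounded games and strongly monotone games are defined by a bound on the Rayleigh ratio of a Jacobian along every line. A suitable bound yields both a unique equilibrium and a convergent method. We bound only the mean of the ratio over $r$-dimensional subspaces, which for $r\ge2$ allows many equilibria, and we determine for which $r$ approximate equilibria remain computable. For $r=2$, with Lipschitz data on a compact convex set, a projected relaxation with constant step reaches residual $\epsilon$ in $O(\epsilon^{-2})$ steps, with a constant independent of the dimension. In high dimension every deterministic method needs $\Omega(\epsilon^{-1/3})$ evaluations. For $r=3$, every randomized method needs a number of evaluations exponential in the dimension to reach a fixed residual, even when the equilibrium is unique. As an application, the bilevel local variation method is extended, under a boundary condition, to lower-level games with several equilibria.

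**Keywords:** Nash equilibrium, ratio-bounded game, non-monotone variational inequality, area contraction, bilevel Nash equilibrium problem, error estimation, query complexity.

## 1 Introduction

Hierarchical models of markets and networks require the numerical solution of a Nash equilibrium problem at each level. For general Lipschitz data this takes exponentially many evaluations ([11, 19]), so global error estimations rest on structural assumptions. The main ones are:

- the existence of a potential ([14]);
- monotonicity ([8]);
- the Minty condition and its weak form ([1, 6]);
- contractivity in an $\ell_p$ norm ([4, 5, 10]; see [7] for the latest bounds).

Caruso, Ceparano and Morgan [2, 3] added the *ratio-bounded* two-player games. There, the Rayleigh ratio of the Jacobian of the composite best response $b$ lies in an interval $[\alpha,\beta]$. If $\beta<1$ or $\alpha>1$, the equilibrium is unique and an affine relaxation of $b$ converges to it. This is the basis of their bilevel local variation method [2].

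Except for the existence of a potential, each of these assumptions rules out two nondegenerate interior equilibria. We ask whether a ratio bound can still provide a globally convergent method once it no longer provides uniqueness.

Let $G$ be the pseudo-gradient of a game, or the map $\pm(\mathrm{id}-b)$. We call $G$ *$\mu$-monotone on $r$-planes* if, for almost every $x$,

$$\frac1r\sum_{i=1}^r\langle DG(x)e_i,e_i\rangle\ge\mu\qquad\text{for all orthonormal }e_1,\dots,e_r. \tag{1}$$

The condition weakens as $r$ grows. For $r=1$ and $\mu>0$ it is strong monotonicity. The table gives the number of evaluations of $G$ needed to reach residual $\epsilon$ in $\mathbb R^n$. It is for fixed $\mu>0$ and fixed bounds on $G$, on its Lipschitz constant and on the diameter of the feasible set. The lower bounds hold for specific absolute values of these constants.

| $r$ | Solutions | Evaluations |
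|---|---|---|
| 1 | one | $O(\log(1/\epsilon))$, classical |
| 2 | possibly $e^{\Omega(n)}$, well separated | $O(\epsilon^{-2})$ for all $n$ (Theorem 4.1); $\Omega(\epsilon^{-1/3})$ for deterministic methods and large $n$ (Theorem 5.1) |
| 3 | possibly many | $e^{\Omega(n)}$ for a fixed $\epsilon$, even for randomized methods and a unique solution (Theorem 5.2) |

Thus uniqueness is lost between $r=1$ and $r=2$, whereas tractability is lost only between $r=2$ and $r=3$.

**Remark 1.1** Condition (1) with $r=2$ is classical for differential equations, where it is now called 2-contraction ([9, 15, 21]). Smith [20] and Li and Muldowney [12] proved that bounded trajectories of a smooth 2-contracting flow converge to equilibria. They exclude closed orbits by shrinking a spanning surface and then use Pugh's closing lemma, which gives no rate.

We take the shrinking of areas from these works. The new step is to close an arbitrary finite orbit with a chord and to estimate the work of $G$ along the resulting polygon in two ways. This gives a rate, and it allows discrete time, constraints, nonsmooth data and inexact evaluations. We know of no earlier complexity bound under (1) for $r=2$ or $r=3$.

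Our lower bounds use the resisting oracle of [16] and the hidden path with a surrounding counterflow of [11]. The new point there is to realize them under (1).

Section 2 contains the assumptions and an example. Section 3 proves the two estimates on which the analysis rests. Section 4 treats the method and its bilevel version, and Section 5 the lower bounds.

## 2 Existence and multiplicity of solutions

Let $n\ge2$ and let $K\subset\mathbb R^n$ be nonempty, compact and convex, with Euclidean projection $\Pi$ and normal cone $N_K$. The *residual* of $x\in K$ is

$$\operatorname{res}(x):=\operatorname{dist}\big(0,\,G(x)+N_K(x)\big),$$

and $x$ is a *solution* if $\operatorname{res}(x)=0$. We use the following assumption.

$(\mathcal F)$ $G$ is $L$-Lipschitz on an open convex set containing $K$, $\|G\|\le B$ on $K$, and $K$ has diameter at most $D$.

Solutions exist by Brouwer's theorem, since they are the fixed points of $\Pi\circ(\mathrm{id}-G)$.

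Suppose that $K=\prod_iK_i$ and $G=(\nabla_{x_i}f_i)_i$, where each cost $f_i$ is convex in $x_i$. Then the solutions are the Nash equilibria. Moreover, the players' gains from unilateral deviations at $x$ add up to at most $D\operatorname{res}(x)$.

The positive results hold under either of the next two assumptions. In both, $\mu>0$ and the inequality is required almost everywhere on the open set in $(\mathcal F)$.

$(\mathcal G_1)$ $G$ is $\mu$-monotone on 2-planes.

$(\mathcal G_2)$ $K$ is a product of intervals and $A=DG(x)$ satisfies
$$A_{ii}+A_{jj}-\sum_{k\ne i,j}\big(|A_{ik}|+|A_{jk}|\big)\ge2\mu\qquad\text{for all }i\ne j .$$

Assumption $(\mathcal G_2)$ is Muldowney's pairwise form of diagonal dominance [15]. Put $M=1$ under $(\mathcal G_1)$ and $M=n$ under $(\mathcal G_2)$. In both cases $\kappa:=L/\mu\ge1$. We fix

$$\tau:=\frac1{225M^2\kappa^2L},\qquad a:=\tau L,\qquad T:=\Pi\circ(\mathrm{id}-\tau G). \tag{2}$$

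**Remark 2.1** The minimum of the left side of (1) is the mean of the $r$ smallest eigenvalues of the symmetric part of $DG(x)$.

Consider any convex, orthogonally invariant set of symmetric matrices whose members all have second smallest eigenvalue at least $\mu$. Average a member with the conjugate that exchanges its two lowest eigenvectors. This shows that the mean of its two lowest eigenvalues is at least $\mu$. Hence $(\mathcal G_1)$ covers every convex, orthogonally invariant condition that leaves at most one eigenvalue below $\mu$.

**Example 2.1** Consider the network game on a box with costs
$$f_i(x)=\tfrac m2x_i^2-x_i\,\phi_i\big((Wx)_i\big),$$
where $W_{ii}=0$ and $|\phi_i'|\le1$. No symmetry or sign condition is imposed on $W$ or $\phi_i'$. Here $DG=mI-\operatorname{diag}(\phi_i')W$.

Let $s_1\ge s_2$ be the two largest singular values of $W$. The usual condition for strong monotonicity is $s_1<m$ (see [17]). By Ky Fan's inequality, $(\mathcal G_1)$ holds as soon as $s_1+s_2<2m$.

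For instance, take $n\ge3$, $\phi_i=\tanh$, and $W_{ij}=w/(n-1)$ for $i\neq j$, with $m<w<2m(n-1)/n$. Then $(\mathcal G_1)$ holds. On a large box, $G$ vanishes at the two points $\pm(s,\dots,s)$ with $ms=\tanh(ws)$, $s>0$, and $DG$ is invertible at both.

Two such zeros exclude the weak Minty condition $\langle G(x),x-x^*\rangle\ge-\rho\|G(x)\|^2$, for every $x^*$ and $\rho$. Indeed, one of them, say $z$, differs from $x^*$. The inequality then fails at $x=z-t\,DG(z)^{-1}(z-x^*)$ for small $t>0$.

## 3 Preliminary results for the approximation

In this section we assume $(\mathcal F)$ and one of $(\mathcal G_1)$, $(\mathcal G_2)$. We write $\|u\wedge v\|$ for the area of the parallelogram spanned by $u$ and $v$.

Let $G_\delta$ and $\Pi_\delta$ be the convolutions of $G$ and $\Pi$ with a smooth probability density supported in the ball of small radius $\delta$. Set $T_\delta:=\Pi_\delta\circ(\mathrm{id}-\tau G_\delta)$. This map is smooth near $K$, takes values in $K$ and is $(1+a)$-Lipschitz. As $\delta\to0$, we have $G_\delta\to G$ and $T_\delta\to T$ uniformly on $K$.

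**Lemma 3.1.** *For $x\in K$, $u,v\in\mathbb R^n$ and $j\ge0$, the $j$-th iterate of $T_\delta$ satisfies*
$$\|DT_\delta^j(x)u\wedge DT_\delta^j(x)v\|\le M(1-\tau\mu)^j\|u\wedge v\| .$$

*Proof.* Both assumptions define closed convex sets of matrices. So $A=DG_\delta(x)$ satisfies the assumed inequality at every $x\in K$, and $\|A\|\le L$. By (2), $\tau ML^2\le\mu$.

Assume $(\mathcal G_1)$. For orthonormal $u,v$,
$$\|(I-\tau A)u\wedge(I-\tau A)v\|\le\frac{\|(I-\tau A)u\|^2+\|(I-\tau A)v\|^2}2\le1-2\tau\mu+\tau^2L^2\le1-\tau\mu .$$
Hence $I-\tau A$ multiplies every area by at most $1-\tau\mu$. The matrix $D\Pi_\delta$ has norm at most 1, so it does not increase areas. The chain rule gives the claim.

Assume $(\mathcal G_2)$. Let $\xi=uv^T-vu^T$ and $|\xi|=\max_{i,j}|\xi_{ij}|$, so that $|\xi|\le\|u\wedge v\|\le n|\xi|$. Applying $I-\tau A$ to $u$ and $v$ changes the entry $\xi_{ij}$, $i\ne j$, into
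$$\big(1-\tau(A_{ii}+A_{jj})\big)\xi_{ij}-\tau\sum_{k\ne i,j}(A_{ik}\xi_{kj}+A_{jk}\xi_{ik})+\tau^2(A\xi A^T)_{ij}.$$
Its modulus is at most $(1-2\tau\mu+\tau^2nL^2)|\xi|\le(1-\tau\mu)|\xi|$. The matrix $D\Pi_\delta$ is now diagonal with entries in $[0,1]$, so it does not increase $|\xi|$. The chain rule again gives the claim. $\square$

The next result shows that $G$ does little work along a closed polygon that $T$ nearly maps to itself.

**Proposition 3.1.** *Let $c,\tilde c:[0,N]\to K$ be piecewise affine closed curves. Suppose that they run through the same polygon once and in the same direction, possibly with pauses and from different starting points. Then*

$$\Big|\oint_c\langle G,dx\rangle\Big|\le\frac{2M\kappa}{\tau}\int_0^N\|T(c(s))-\tilde c(s)\|\;\frac{(1+a)\|c'(s)\|+\|\tilde c'(s)\|}2\,ds. \tag{3}$$

*Proof.* Both sides are continuous under uniform convergence of $G$ and $T$. So it suffices to prove (3) for $G_\delta$ and $T_\delta$, and we drop the subscript.

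Let $\omega=\sum_iG_i\,dx_i$. Then $d\omega(u,v)=\langle DG\,u,v\rangle-\langle DG\,v,u\rangle$, so $|d\omega(u,v)|\le2L\|u\wedge v\|$. By Lemma 3.1 the pull-backs of $\omega$ satisfy

$$\big|d\big((T^j)^*\omega\big)(u,v)\big|\le2LM(1-\tau\mu)^j\|u\|\|v\|\quad\text{on }K. \tag{4}$$

Put $\Theta_k=\sum_{j<k}(T^j)^*\omega$. Summing (4) gives, for every $k$,
$$|d\Theta_k(u,v)|\le\frac{2M\kappa}\tau\|u\|\|v\|.$$
Since $\Theta_k-T^*\Theta_k=\omega-(T^k)^*\omega$, and since $c$ and $\tilde c$ give the same line integrals,

$$\oint_c\omega-\oint_c(T^k)^*\omega=\oint_{\tilde c}\Theta_k-\oint_{T\circ c}\Theta_k . \tag{5}$$

Apply Stokes' theorem to the piecewise smooth cylinder $h(s,\theta)=(1-\theta)\tilde c(s)+\theta T(c(s))$, $\theta\in[0,1]$, which lies in $K$. We have
$$\partial_\theta h=T(c)-\tilde c,\qquad\|\partial_sh\|\le(1-\theta)\|\tilde c'\|+\theta(1+a)\|c'\|.$$
So the right side of (5) is bounded in modulus by the right side of (3).

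Finally, Stokes' theorem on a cone over $c$ with vertex in $K$, together with (4), gives $\oint_c(T^k)^*\omega\to0$ as $k\to\infty$. $\square$

**Proposition 3.2.** *Let $m\ge1$, $x_0\in K$, and $x_{t+1}=\Pi(x_t-\tau g_t)$ for $0\le t<m$. Put $d_t=\|x_{t+1}-x_t\|$. Suppose that there is $\zeta\ge0$ with $\|g_t-G(x_t)\|\le\zeta\le Ld_t$ for all $t<m$. Then*

$$\frac1\tau\sum_{t<m}d_t^2\le E:=38M\kappa BD+\frac{2B^2}L . \tag{6}$$

*Proof.* Let $S=\sum_{t<m}d_t^2$. For all $t,t'<m$,

$$\|x_{t+1}-T(x_t)\|\le\tau\zeta\le a\,d_{t'} . \tag{7}$$

Also $d_t\le\tau\|g_t\|\le\tau B+ad_t$, so $d_t\le2\tau B$.

Consider the closed polygon $x_0,x_1,\dots,x_m,x_0$. Parametrize it on $[0,m+2]$ in two ways, each affine on the unit intervals:

| interval | $c$ | $\tilde c$ |
|---|---|---|
| $[t,t+1]$, $0\le t\le m-2$ | $x_t\to x_{t+1}$ | $x_{t+1}\to x_{t+2}$ |
| $[m-1,m]$ | $x_{m-1}\to x_m$ | rests at $x_m$ |
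| $[m,m+1]$ | $x_m\to x_0$ | $x_m\to x_0$ |
| $[m+1,m+2]$ | rests at $x_0$ | $x_0\to x_1$ |

We estimate the terms of (3) separately.

1. *The work.* The characterization of the projection gives $\langle g_t,x_{t+1}-x_t\rangle\le-d_t^2/\tau$. So the work of $G$ along the $t$-th edge is at most
$$-\frac{d_t^2}\tau+\zeta d_t+\frac L2d_t^2\le-\Big(1-\frac32a\Big)\frac{d_t^2}\tau .$$
The closing chord contributes at most $BD$. Hence
$$\Big|\oint_c\langle G,dx\rangle\Big|\ge\Big(1-\frac32a\Big)\frac S\tau-BD. \tag{8}$$

2. *The intervals $[t,t+1]$ with $t\le m-2$.* Let $p=T(x_t)$ and $q=T(x_{t+1})$. By (7) and the Lipschitz bound on $T$,
$$(1-2a)d_{t+1}\le\|p-q\|\le(1+a)d_t.$$
So $d_{t+1}\le2d_t$, and we may define $w_t\ge0$ by
$$w_t^2=(1+a)^2d_t^2-(1-2a)^2d_{t+1}^2 .$$
For $\theta\in[0,1]$, the point $y=T(c(t+\theta))$ lies within $(1+a)\theta d_t$ of $p$ and within $(1+a)(1-\theta)d_t$ of $q$. Therefore
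$$\|y-(1-\theta)p-\theta q\|^2=(1-\theta)\|y-p\|^2+\theta\|y-q\|^2-\theta(1-\theta)\|p-q\|^2\le\frac{w_t^2}4 .$$
With (7), this gives $\|T(c)-\tilde c\|\le w_t/2+ad_t$ on the interval. The speed factor in (3) is at most $2d_t$. So the interval contributes at most $w_td_t+2ad_t^2$ to the integral.

   The sum of the $w_t^2$ almost telescopes:
$$\sum_tw_t^2\le(1+a)^2S-(1-2a)^2(S-d_0^2)\le6aS+d_0^2 .$$
By the Cauchy–Schwarz inequality, these intervals together contribute at most
$$\sqrt{6a}\,S+d_0\sqrt S+2aS\le3\sqrt a\,S+\frac{d_0^2}{\sqrt a}\le3\sqrt a\,S+4\tau\sqrt a\,\frac{B^2}L .$$
Here we used $d_0\sqrt S\le\sqrt aS/4+d_0^2/\sqrt a$ and $\sqrt a\le1/15$.

3. *The last three intervals.* There $\|T(c)-\tilde c\|\le\|T(c)-c\|+\|c-\tilde c\|\le3\tau B$. The three speed factors add up to at most $3D$. So these intervals contribute at most $9\tau BD$.

Since $\sqrt a=1/(15M\kappa)$, inequalities (3) and (8) give
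$$\Big(1-\frac32a\Big)\frac S\tau-BD\le\frac25\,\frac S\tau+\frac8{15}\,\frac{B^2}L+18M\kappa BD .$$
As $1-\frac32a-\frac25\ge\frac12$, inequality (6) follows. $\square$

## 4 Numerical approximation

### 4.1 The projected relaxation method

---

**Algorithm 1**

**Data:** a point $x_0\in K$, a tolerance $\epsilon>0$, and the step $\tau$ in (2).

For $t=0,1,\dots$:

1. compute $g_t$ with $\|g_t-G(x_t)\|\le\tau L\epsilon/2$;
2. set $x_{t+1}=\Pi(x_t-\tau g_t)$;
3. if $\|x_{t+1}-x_t\|\le\tau\epsilon/2$, stop and return $x_{t+1}$.

---

When $G$ is a pseudo-gradient, step 2 is simultaneous gradient play.

**Theorem 4.1.** *Assume $(\mathcal F)$ and one of $(\mathcal G_1)$, $(\mathcal G_2)$. Let $E$ be as in (6).*

*(i) From any $x_0\in K$, Algorithm 1 stops after at most $1+4E/(\tau\epsilon^2)$ iterations and returns a point of residual at most $\epsilon$. Under $(\mathcal G_1)$ this bound is*
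$$O\Big(1+\frac{\kappa^3LBD+\kappa^2B^2}{\epsilon^2}\Big),$$
*with an absolute constant.*

*(ii) The exact iterates $x_{t+1}=T(x_t)$ satisfy $\sum_{t\ge1}\operatorname{res}(x_t)^2\le2E/\tau$, and their distance from the set of solutions tends to zero. If the solutions are isolated, the iterates converge to one of them.*

*Proof.* The vector $(x_t-x_{t+1})/\tau-g_t$ belongs to $N_K(x_{t+1})$. Hence

$$\operatorname{res}(x_{t+1})\le(1+a)\frac{d_t}\tau+\|g_t-G(x_t)\| . \tag{9}$$

(i) When the algorithm stops, the right side of (9) is at most $(1+2a)\epsilon/2\le\epsilon$.

Suppose that it does not stop in the first $m$ iterations. Then $d_t>\tau\epsilon/2$ for $t<m$, so Proposition 3.2 applies with $\zeta=\tau L\epsilon/2$. It gives $m\tau\epsilon^2/4\le E$.

(ii) The bound on the sum follows from (9) and Proposition 3.2 with $\zeta=0$. The same proposition gives $d_t\to0$, so every cluster point is a fixed point of $T$, that is, a solution. Compactness of $K$ gives the claim on the distance. Finally, the cluster set of a bounded sequence with $d_t\to0$ is connected, so it is a single point when the solutions are isolated. $\square$

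The borderline case $\mu=0$ is reached by regularization.

**Corollary 4.1.** *Assume $(\mathcal F)$, and let $G$ be $(-\nu)$-monotone on 2-planes with $0\le\nu\le L$. For $0<\epsilon\le LD$, a point of residual at most $\nu D+\epsilon$ can be found with $O(\epsilon^{-5})$ evaluations of $G$. The constant depends only on $L$, $B$ and $D$.*

*Proof.* The map $G(x)+(\nu+\frac\epsilon{2D})(x-x_0)$ satisfies $(\mathcal G_1)$ with $\mu=\epsilon/(2D)$. On $K$ it differs from $G$ by at most $\nu D+\epsilon/2$. Apply Theorem 4.1(i) to it with tolerance $\epsilon/2$. $\square$

### 4.2 The bilevel problem

We now consider the problem of [2]. Two followers with costs $f_1,f_2$ on $\mathbb R^{q_1}\times\mathbb R^{q_2}$ play a game $\Omega$ that does not depend on the leaders. Two leaders play a potential game with potential $P(\cdot,y)$. A solution is a pair $(x,y)$ such that $y$ is an equilibrium of $\Omega$ and $x$ is an equilibrium of the leaders' game at $y$. We take $q_1\ge2$ and keep the regularity assumptions of [2].

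$(\mathcal R)$ The functions $f_1,f_2,P$ are of class $C^2$. In the variables $y_1,y_2,x$ respectively, they are uniformly strongly convex and have bounded Hessians. The matrices $A_j=[D^2_{y_j}f_j]^{-1}D_{y_{-j}}D_{y_j}f_j$ have norm at most $\lambda_j$, and $[D_x^2P]^{-1}D_yD_xP$ is bounded.

Under $(\mathcal R)$ the following facts hold ([2, Lemmas 3.1 and 3.4, Proposition 2.2, Corollary 4.1]).

- The best responses $b_j$ are $C^1$ and $\lambda_j$-Lipschitz.
- The leaders' equilibrium $x^*(y)$ is the unique minimizer of $P(\cdot,y)$, and it is Lipschitz in $y$.
- The local variation method (LVM), a coordinate search that only compares function values, applies to each of the three minimization problems. With range $h$ it returns a point within $C_0h$ of the minimizer, where $C_0$ depends only on the dimensions and the constants in $(\mathcal R)$.

Let $b=b_1\circ b_2$ and $H(y_1',y_1'',y_2)=A_1(y_1',y_2)A_2(y_1'',y_2)$. We say that $\Omega$ is *$(\alpha,\beta)$-ratio-bounded on planes* if
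$$\alpha\le\tfrac12\big(\langle He_1,e_1\rangle+\langle He_2,e_2\rangle\big)\le\beta$$
for all arguments of $H$ and all orthonormal $e_1,e_2$.

**Theorem 4.2.** *Assume $(\mathcal R)$, and let $\Omega$ be $(\alpha,\beta)$-ratio-bounded on planes with $\beta<1$ or $\alpha>1$. Put $(\sigma,\mu)=(1,1-\beta)$ in the first case and $(\sigma,\mu)=(-1,\alpha-1)$ in the second. Suppose that, for some $\varrho>0$,*

$$\sigma\langle y_1-b(y_1),y_1\rangle\ge0\qquad\text{whenever }\|y_1\|=\varrho. \tag{10}$$

*Then the bilevel problem has a solution. For every $\epsilon>0$,*
$$O\Big(1+\frac{(1+\lambda_1\lambda_2)^5\varrho^2}{\mu^3\epsilon^2}\Big)$$
*runs of the LVM produce a point $(x,y_1,y_2)$ with*
$$\|y_1-b(y_1)\|\le\epsilon,\qquad\|y_2-b_2(y_1)\|\le\epsilon,\qquad\|x-x^*(y)\|\le\epsilon .$$
*The distance of this point from the set of solutions tends to zero as $\epsilon\to0$.*

*Proof.* Let $G=\sigma(\mathrm{id}-b)$ and let $K$ be the ball of radius $\varrho$. By the implicit function theorem, $Db(y_1)=H(b(y_1),y_1,b_2(y_1))$. So $(\mathcal G_1)$ holds, and $G$ is Lipschitz with $L=1+\lambda_1\lambda_2$.

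By (10), $\operatorname{res}=\|G\|$ on $K$. Hence $b$ has a fixed point in $K$, which yields a solution of the bilevel problem. It also follows that $(\mathcal F)$ holds with $D=2\varrho$ and $B=2\varrho L$.

Two runs of the LVM with range $h$ evaluate $b$ with error at most $(1+\lambda_1)C_0h$. For small $h$ this implements step 1 of Algorithm 1, and Theorem 4.1(i) gives $y_1$ within the stated number of runs. Two more runs give $y_2$ and $x$.

As $\epsilon\to0$ the outputs stay bounded, and by continuity each of their cluster points is a solution. $\square$

**Remark 4.1** Before projection, the update is $\delta y_1+(1-\delta)b(y_1)$ with $\delta=1-\sigma\tau$. This is an affine relaxation of the kind used in [2, 3].

If the ratio bound holds on lines, then $G$ is strongly monotone and (10) holds for large $\varrho$. So, for $q_1\ge2$, Theorem 4.2 covers the games treated in [2], at a slower rate. As in [2], we count runs of the LVM and not the evaluations inside a run.

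## 5 Limits of the approximation

In this section $K$ is the ball of radius 2 and $G=\mathrm{id}-b$, where $b:\mathbb R^n\to K$ is 2-Lipschitz. Then $(\mathcal F)$ holds with $L=3$ and $B=D=4$, and $\operatorname{res}(x)=\|x-b(x)\|$ on $K$.

Every such $b$ is the composite best response of the game with costs $\frac12\|y_1-y_2\|^2$ and $\frac12\|y_2-b(y_1)\|^2$. The maps built below are Lipschitz but not of class $C^1$.

### 5.1 Planes: no dimension-free linear rate

**Theorem 5.1.** *Let $0<\epsilon\le1/16$ and $n\ge4\epsilon^{-1/3}$. Consider a deterministic method that finds $x$ with $\|x-b(x)\|\le\epsilon$ for every $b$ as above such that $G$ is $\frac1{40}$-monotone on 2-planes. For some such $b$, it makes at least $\epsilon^{-1/3}/3$ evaluations.*

*Proof.* Let $k\ge1$ be the largest integer with $h:=8^{-k}\ge2\epsilon$, and let $m=2^{k+1}-1$. Then $\epsilon^{-1/3}/3\le m\le n/2$.

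For $1\le j\le m$, let $2^{v(j)}$ be the largest power of 2 dividing $j$. Put $\ell_j=8^{v(j)}h$, $t_0=0$ and $t_j=\ell_1+\dots+\ell_j$. Given orthonormal vectors $u_1,\dots,u_m$, let $\gamma$ be the polygonal curve with $\gamma(0)=0$ and velocity $u_j$ on $[t_{j-1},t_j]$. Extend it by constants outside $[0,t_m]$.

1. *Arcs and chords.* In a run of consecutive indices on which $v$ has maximum $v^*$, at most $2^i$ indices have $v=v^*-i$. So the total length of the run is at most $4/3$ times that of its longest segment. In particular $t_m\le4/3$.

   An arc of $\gamma$ consists of such a run and at most two partial segments. Orthogonality and the Cauchy–Schwarz inequality give, for $s,t\in[0,t_m]$,
$$|s-t|\le C\|\gamma(s)-\gamma(t)\|,\qquad C:=\sqrt{2+16/9}<1.95. \tag{11}$$

2. *The map.* Following McShane's extension formula [13], define
$$\pi(x)=\max_{0\le t\le t_m}\big(t-C\|x-\gamma(t)\|\big),\qquad b(x)=\gamma(\pi(x)+h).$$
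The function $\pi$ is $C$-Lipschitz, and $\pi(\gamma(s))=s$ on $[0,t_m]$ by (11). Almost everywhere, $\|Db(x)w\|\le|\langle\nabla\pi(x),w\rangle|$ for all $w$. So $Db(x)$ has rank at most one and norm at most $C$. Hence (1) holds for $r=2$ with $\mu=1-C/2\ge1/40$.

3. *Approximate solutions.* Let $\|x-b(x)\|\le\epsilon$ and write $b(x)=\gamma(s)$ with $s\in[0,t_m]$. Then $|\pi(x)-s|\le C\epsilon<h$. If $\pi(x)+h\le t_m$ we would have $s\ge\pi(x)+h$, a contradiction. So $s=t_m$, and therefore $\langle x,u_m\rangle\ge h-\epsilon>0$.

4. *The adversary.* Suppose that the method queries $y_1,\dots,y_{m-1}$ and outputs $y_m$. After seeing $y_j$, choose the unit vector $u_j$ orthogonal to $y_1,\dots,y_j$ and to $u_1,\dots,u_{j-1}$. This is possible because $n\ge2m$. For $t\ge t_{j-1}$,
$$\|y_j-\gamma(t)\|^2=\|y_j-\gamma(t_{j-1})\|^2+\|\gamma(t)-\gamma(t_{j-1})\|^2 .$$
So $\pi(y_j)$ does not depend on the choice of $u_j,\dots,u_m$, and $\pi(y_j)\le t_{j-1}$ by (11). Since $h\le\ell_j$, the value $b(y_j)$ is determined by $u_1,\dots,u_j$.

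   All answers are thus consistent with the final map $b$. But $\langle y_m,u_m\rangle=0$, so the method fails by step 3. $\square$

### 5.2 Dimension three: an exponential lower bound

We allow a strong type of query. The method names a linear subspace of dimension at most two and receives the restriction of $b$ to it.

**Theorem 5.2.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for all large even $n$. For every randomized method making at most $e^{n/200}$ queries, there is a 2-Lipschitz map $b:\mathbb R^n\to K$ such that:*

*(i) $G=\mathrm{id}-b$ is $\frac1{15}$-monotone on 3-planes and has exactly one zero;*

*(ii) the method outputs a point with $\|G(x)\|\le\epsilon_0$ with probability at most $1/2$.*

The map $b$ will be a small perturbation of a retraction onto a two-dimensional complex. We first define the dynamics on the complex.

Fix an integer $J\ge2$, and let $e_0,\dots,e_J$ be the standard basis of $\mathbb R^{J+1}$, equipped with the norm $\|\cdot\|_1$. Let $\mathcal X$ be the union of the squares
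$$\{se_i+s'e_j:\ s,s'\in[0,1]\},\qquad i\text{ even},\ j\text{ odd}.$$
For $t\in[0,J]$ let $\xi(t)=\sum_j(1-|t-j|)_+e_j$, and extend $\xi$ by constants outside $[0,J]$. Put
$$\mathcal Y=\{\rho\,\xi(t):\ 0\le\rho\le1,\ 0\le t\le J\}\subset\mathcal X .$$

**Lemma 5.1.** *There are an absolute constant $\Lambda\ge1$ and a $\Lambda$-Lipschitz map $\Phi:\mathcal X\to\mathcal X$ such that:*

*(i) $e_J$ is the only fixed point of $\Phi$, and $\|\Phi(z)-z\|_1\ge1/80$ whenever $z_J=0$;*

*(ii) if $k\ge0$ and $z_j=0$ for all $j\ge k$, then $\Phi(z)_j=0$ for all $j>k$.*

*Proof.* For $z=se_i+s'e_j$ in one of the squares, define
$$Q(z)=\begin{cases}z/\max\{1,s+s'\},&|i-j|=1,\\(s-s')_+e_i+(s'-s)_+e_j,&\text{otherwise.}\end{cases}$$
Both formulas give $z$ when $ss'=0$. So $Q$ is a well-defined retraction of $\mathcal X$ onto $\mathcal Y$, and it is 2-Lipschitz on each square.

With $\bar t=\min\{t,1\}$, define $\Psi:\mathcal Y\to\mathcal Y$ by
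$$\Psi(\rho\,\xi(t))=\begin{cases}(1-5\rho\bar t\,)\,\xi(0),&0\le\rho\le\frac15,\\ \big(1-(2-5\rho)\bar t\,\big)\,\xi(t-1),&\frac15\le\rho\le\frac25,\\ \xi(t+10\rho-5),&\frac25\le\rho\le\frac35,\\ \xi(t+1),&\frac35\le\rho\le1.\end{cases}$$
The formulas agree at the breakpoints. In particular, at $\rho=1/5$ the first two both give $(1-t)_+e_0$.

Consider a triangle $j\le t\le j+1$ of $\mathcal Y$. On it, $\rho$ and $\rho\bar t$ are linear functions of the point, and $t$ is Lipschitz where $\rho\ge1/5$. So $\Psi$ is Lipschitz on each triangle, with an absolute constant.

Set $\Phi=\Psi\circ Q$. Any two points of $\mathcal X$ are joined by a polygonal path in $\mathcal X$ whose length equals their $\ell_1$ distance. Hence the Lipschitz bounds for $Q$ and $\Phi$ on the squares hold on all of $\mathcal X$. Property (ii) is read off the formulas.

For (i), let $y=\rho\xi(t)$ and $\Psi(y)=\rho'\xi(t')$, with $t'\in[0,J]$ given by the formulas. Put $\delta=\|\Psi(y)-y\|_1$. Then
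$$\delta\ge|\rho-\rho'|,\qquad2\delta\ge\rho\|\xi(t)-\xi(t')\|_1\ge\rho\min\{|t-t'|,1\}.$$
We distinguish four cases.

1. If $\rho\le\frac1{10}$, or if $\rho\le\frac25$ and $t\le\frac12$, then $\rho'\ge\frac12$. So $\delta\ge\frac1{10}$.
2. If $\frac1{10}\le\rho\le\frac25$ and $t\ge\frac12$, then $t-t'\ge\frac12$. So $\delta\ge\frac1{40}$.
3. If $\frac25\le\rho\le\frac35$, then $\rho'=1$. So $\delta\ge\frac25$.
4. If $\rho\ge\frac35$, then $\delta=0$ only for $y=e_J$. If moreover $y_J=0$, then $t'=t+1$, so $\delta\ge\frac3{10}$.

A fixed point of $\Phi$ lies in $\mathcal Y$ and is fixed by $\Psi$, so it equals $e_J$. Conversely $\Phi(e_J)=e_J$.

If $z_J=0$, then $y=Q(z)$ has $y_J=0$. Therefore
$$\tfrac1{40}\le\|\Psi(y)-y\|_1=\|Q(\Phi(z))-Q(z)\|_1\le2\|\Phi(z)-z\|_1.\qquad\square$$

We now embed the complex. Write $\mathbb R^n=V_0\oplus V_1$, with two coordinate blocks of dimension $d=n/2\ge2$. Let $u_j\in V_{j\bmod2}$, $0\le j\le J$, be unit vectors with

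$$|\langle u_i,u_j\rangle|\le\tfrac14\qquad\text{for }i\ne j. \tag{12}$$

Let $x^{(j)}$ be the component of $x$ in $V_{j\bmod2}$, and define
$$\varphi_j(x)=\langle u_j,x\rangle-\tfrac43\big\|x^{(j)}-\langle u_j,x\rangle u_j\big\|,\qquad z_j(x)=\min\{1,\varphi_j(x)_+\}.$$

If $z_j(x)>0$, the angle between $x^{(j)}$ and $u_j$ has cosine larger than $4/5$. If this happened for two indices $i,j$ of the same parity, we would have $\langle u_i,u_j\rangle>7/25$, contrary to (12). So $z(x)\in\mathcal X$.

Each $z_j$ is $\frac53$-Lipschitz in its block, and within a block the sets $\{z_j>0\}$ are disjoint. Summing over the two blocks gives
$$\|z(x)-z(x')\|_1\le3\|x-x'\|.$$

With $Uz=\sum_jz_ju_j$ and $\eta=1/(90\Lambda)$, put

$$b(x)=(1-\eta)\,Uz(x)+\eta\,U\Phi(z(x)). \tag{13}$$

**Lemma 5.2.** *Under (12), the map $b$ is 2-Lipschitz and takes values in $K$, and $G=\mathrm{id}-b$ is $\frac1{15}$-monotone on 3-planes. The only zero of $G$ is $u_J$, and $\|G(x)\|\ge\eta/960$ whenever $z_J(x)=0$.*

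*Proof.* Clearly $\|b\|\le\sqrt2$.

Almost everywhere, the Jacobian of $x\mapsto Uz(x)$ is block diagonal. Each of its two blocks is either zero or of the form $u_j(u_j-\frac43w)^T$, with $w$ a unit vector orthogonal to $u_j$. Such a block has norm $5/3$, and the nonzero eigenvalues of its symmetric part are $4/3$ and $-1/3$. So the trace of this Jacobian on any 3-plane is at most $8/3$.

The second term of (13) is Lipschitz with constant $3\eta\Lambda=1/30$. Hence $b$ is 2-Lipschitz, and (1) holds for $r=3$ with $\mu=1-\frac89-\frac1{30}\ge\frac1{15}$.

Let $z=z(x)$ and $x'=b(x)$. We claim that

$$\|z(x')-z\|_1\ge\tfrac\eta4\|\Phi(z)-z\|_1 . \tag{14}$$

It suffices to check this for each parity separately. Let $se_i$ and $s'e_j$ be the parts of $z$ and $\Phi(z)$ with that parity. The corresponding block of $x'$ is $(1-\eta)su_i+\eta s'u_j$.

Suppose first that $i=j$, which we may assume whenever $ss'=0$. Then the corresponding part of $z(x')-z$ has norm exactly $\eta|s-s'|$.

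Otherwise $i\ne j$, and we must bound that norm from below by $\Delta/4$, where $\Delta=\eta(s+s')$. With $\theta=\langle u_i,u_j\rangle$, condition (12) gives
$$\varphi_i(x')=(1-\eta)s+\eta s'\big(\theta-\tfrac43\sqrt{1-\theta^2}\big)\le s-\Delta .$$
So $s-z_i(x')\ge\min\{s,\Delta\}$, which is enough if $s\ge\Delta/4$. If $s<\Delta/4$, the Lipschitz bound on $z_j$ gives
$$z_j(x')\ge\eta s'-\tfrac53s\ge\Delta-\tfrac83s\ge\Delta/3,$$
while $z_j(x)=0$. This proves (14).

Consequently $\|G(x)\|\ge\frac\eta{12}\|\Phi(z)-z\|_1$, and Lemma 5.1(i) gives the lower bound on $\|G\|$. At a zero of $G$ we must have $z=e_J$, so $x=b(x)=u_J$. Conversely $b(u_J)=u_J$. $\square$

*Proof of Theorem 5.2.* Take $\epsilon_0=\eta/1000$ and $J=\lfloor e^{n/200}\rfloor$. Choose the $u_j$ independently, each uniform on $\{\pm d^{-1/2}\}^d$ in its block. Hoeffding's inequality gives, for a fixed unit vector $w$,
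$$\mathbb P(|\langle u_j,w\rangle|>s)\le2e^{-ds^2/2}.$$
So (12) fails with probability at most $2(J+1)^2e^{-d/32}$.

Let $b^{[k]}$ be the map (13) with $z_j$ replaced by zero for all $j\ge k$. Set $b^{[k]}=0$ if $u_0,\dots,u_k$ violate (12). By Lemma 5.1(ii), $b^{[k]}$ depends only on $u_0,\dots,u_k$.

We may assume that the method makes exactly $J$ queries $W_0,\dots,W_{J-1}$. Simulate it by answering $W_k$ with the restriction of $b^{[k]}$, and let $W_J$ be the span of its output. In this simulation $W_k$ is independent of $u_j$ for $j\ge k$.

Suppose that $z_j$ is not identically zero on $W_k$. Then the projection of $W_k$ onto $V_{j\bmod2}$ contains a unit vector whose inner product with $u_j$ exceeds $4/5$. So $|\langle u_j,w\rangle|>1/2$ for some vector $w$ of an orthonormal basis of that projection. For $j\ge k$ this has probability at most $4e^{-d/8}$.

Hence, outside an event of probability
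$$(J+1)^2\big(2e^{-d/32}+4e^{-d/8}\big)=o(1),$$
condition (12) holds and $z_j$ vanishes on $W_k$ for all $k\le j\le J$. In that case all simulated answers agree with $b$. The output $x$ then has $z_J(x)=0$, so $\|G(x)\|>\epsilon_0$ by Lemma 5.2.

Averaging over the vectors that satisfy (12), we find one choice for which the method succeeds with probability $o(1)$. $\square$

**Remark 5.1** The same maps give hard games with $n$ players and scalar strategies. Let $f_i(x)=\int_0^{x_i}G_i(s,x_{-i})\,ds$, so that $G$ is the pseudo-gradient. Each coordinate of $b$ is $4d^{-1/2}$-Lipschitz, so $f_i$ is strongly convex in $x_i$ for large $n$. The cost and the best response of player $i$ at $x$ are determined by the values of $b$ on the subspace spanned by $x$ and the $i$-th coordinate axis. Theorem 5.2 therefore covers these queries too.

**Remark 5.2** The map $b(x)=\sum_{j\text{ even}}z_j(x)u_j$ has a Jacobian of rank at most one and norm at most $5/3$. So $\mathrm{id}-b$ satisfies $(\mathcal G_1)$ with $\mu=1/6$. Yet it vanishes at the $e^{\Omega(n)}$ points $u_0,u_2,\dots$, whose mutual distances exceed 1. This justifies the count of solutions in the table of Section 1.

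**Remark 5.3** The term $\nu D$ in Corollary 4.1 is sharp up to a constant factor. For $0<\nu\le1$, multiply the map $G$ of Theorem 5.2 by $\nu$. The result is $(-\nu)$-monotone on 2-planes, and reaching residual $\nu\epsilon_0$ takes exponentially many queries.

Two questions remain open. One is the optimal exponent of $1/\epsilon$ under $(\mathcal G_1)$, which for deterministic methods lies between $1/3$ and $2$. The other is whether the iterates converge to a single point when the solutions are not isolated.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. "A polynomial-time algorithm for variational inequalities under the Minty condition". arXiv:2504.03432 (2025).

[2] F. Caruso, M. C. Ceparano, and J. Morgan. "A local variation method for bilevel Nash equilibrium problems". CSEF Working Paper No. 620 (2021).

[3] F. Caruso, M. C. Ceparano, and J. Morgan. "Best response algorithms in ratio-bounded games: convergence of affine relaxations to Nash equilibria". CSEF Working Paper No. 593 (2020).

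[4] X. Chen, Y. Li, and M. Yannakakis. "Computing a fixed point of contraction maps in polynomial queries". In: *J. ACM* 72 (2025), Art. 25.

[5] C. Daskalakis, G. Farina, and B. H. Zhang. "Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$". arXiv:2607.23863 (2026).

[6] J. Diakonikolas, C. Daskalakis, and M. I. Jordan. "Efficient methods for structured nonconvex-nonconcave min-max optimization". In: *Proc. AISTATS* (2021).

[7] J. Diakonikolas, C. Guzmán, and D. Martínez-Rubio. "Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps". arXiv:2612.31196 (2026).

[8] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. New York: Springer, 2003. For monotone games see also [18].

[9] P. Hartman and C. Olech. "On global asymptotic stability of solutions of differential equations". In: *Trans. Amer. Math. Soc.* 104 (1962), pp. 154–178.

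[10] S. Haslebacher, J. Lill, P. Schnider, and S. Weber. "Query-efficient fixpoints of $\ell_p$-contractions". arXiv:2503.16089 (2025).

[11] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. "Exponential lower bounds for finding Brouwer fixed points". In: *J. Complexity* 5 (1989), pp. 379–416.

[12] M. Y. Li and J. S. Muldowney. "On R. A. Smith's autonomous convergence theorem". In: *Rocky Mountain J. Math.* 25 (1995), pp. 365–379.

[13] E. J. McShane. "Extension of range of functions". In: *Bull. Amer. Math. Soc.* 40 (1934), pp. 837–842.

[14] D. Monderer and L. S. Shapley. "Potential games". In: *Games Econ. Behav.* 14 (1996), pp. 124–143.

[15] J. S. Muldowney. "Compound matrices and ordinary differential equations". In: *Rocky Mountain J. Math.* 20 (1990), pp. 857–872.

[16] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

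[17] F. Parise and A. Ozdaglar. "A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis". In: *Games Econ. Behav.* 114 (2019), pp. 47–82.

[18] J. B. Rosen. "Existence and uniqueness of equilibrium points for concave $n$-person games". In: *Econometrica* 33 (1965), pp. 520–534.

[19] A. Rubinstein. "Settling the complexity of computing approximate two-player Nash equilibria". In: *Proc. FOCS* (2016). arXiv:1606.04550.

[20] R. A. Smith. "Some applications of Hausdorff dimension inequalities for ordinary differential equations". In: *Proc. Roy. Soc. Edinburgh Sect. A* 104 (1986), pp. 235–259.

[21] C. Wu, I. Kanevskiy, and M. Margaliot. "$k$-contraction: theory and applications". In: *Automatica* 136 (2022), Art. 110048.
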